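# HOW FAR CAN GAME TRAVEL? A SHARP WEIGHTING THRESHOLD FOR ADAPTIVE METHODS ON SMOOTH CONVEX LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive gradient methods differ mainly in how they weight past squared gradients. GAME uses linearly growing weights. With learning rate $\alpha/(t+1)$ its effective step sizes never increase, which is the usual remedy for the non-convergence of ADAM. It is also reported to travel farther from its initialization than ADAM and AMSGRAD. We ask whether this travel must end, and show that it need not. There is a smooth convex loss on $\mathbb R^3$, with a minimizer, on which GAME with exact gradients and no stabilizer tends to infinity. Linear weighting is exactly the threshold: weights $t^p$ admit a power-law schedule with nonincreasing effective steps that converges to a minimizer on all smooth convex problems if and only if $p<1$. Even when the iterates of GAME diverge, its optimality gap is at most $T^{-1+o(1)}$, and the $o(1)$ cannot be removed. All results hold for every momentum parameter.

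***Index Terms***— adaptive methods, convex optimization, second-order estimate, convergence of iterates

## 1. INTRODUCTION

ADAGRAD [1] and ADAM [2] scale each coordinate by a weighted average of its past squared gradients. [3] showed that ADAM can fail on convex problems, and traced the failure to increases of the effective step size. Many other weightings have since been studied [4, 5, 6]. GAME [7] gives the $i$-th squared gradient the weight $i+1$. Its authors prove that its effective step sizes are nonincreasing under the learning rate $\alpha/(t+1)$. They also observe in experiments that it moves farther from the initial point than ADAM and AMSGRAD, and they credit its generalization to this longer search.

How long can the search be? The cleanest test is a smooth convex loss with a minimizer, exact gradients and no projection. There, gradient descent with a stable step size never moves away from any minimizer.

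Two earlier results are closest to this question. [8] proved that the iterates of coordinatewise ADAGRAD converge, which is the case of uniform weights and no momentum. [9] introduced linear weights into ADAGRAD-Norm and obtained a last-iterate rate $O(1/T)$, but with one scalar step size, so that the metric never changes shape. Neither covers growing weights with coordinatewise steps. The counterexamples for ADAM in [3, 10, 11] use changing losses, a constant learning rate or non-convexity. The smooth convex counterexamples of [12] concern other algorithms.

We settle the question for all power-law weights $t^p$, $p\ge0$, and all power-law learning rates that keep the effective steps nonincreasing. The theorem of [8] extends to every $p<1$ and every momentum. It fails at $p=1$, where GAME can run to infinity. The $O(1/T)$ rate of [9] also fails for coordinatewise steps, but only by a factor $T^{o(1)}$.

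## 2. ALGORITHM

Algorithm 1 is the general weighted model of [7] on $\mathbb R^d$. We allow either $\nu_t=1$, which is plain momentum, or $\nu_t=1-\beta^t$, which is the bias correction as written in [7].

> **Algorithm 1** Weighted adaptive method
>
> **Input:** $\theta_1\in\mathbb R^d$, $\beta\in[0,1)$, positive sequences $A(t),B(t),\alpha_t$, stabilizer $\epsilon\ge0$, and $m_0=H_0=0$.
>
> **for** $t=1,2,\dots$ **do**
>
> $\quad g_t=\nabla f(\theta_t)$
>
> $\quad m_t=(\beta m_{t-1}+(1-\beta)g_t)/\nu_t$
>
> $\quad H_t=(H_{t-1}^2+B(t)g_t^2)^{1/2}$ and $V_t=A(t)H_t^2$
>
> $\quad\theta_{t+1}=\theta_t-\alpha_tm_t/(\sqrt{V_t}+\epsilon)$
>
> **end for**

### 2.1. Notations

Operations on vectors are element-wise, with $0/0=0$. The norm $\|\cdot\|$ is Euclidean, and $\|x\|_H^2=\sum_iH_ix_i^2$. We write $u\lesssim v$ for $u\le Cv$, and $u\asymp v$ if also $v\lesssim u$. The minimum of $f$ is $f^*$ and its set of minimizers is $X^*$. Unless stated otherwise $\epsilon=0$, as in the step-size analyses of [3, 7].

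### 2.2. Non-convergence of GAME

Put $c_t=\alpha_t/\sqrt{A(t)}$, so that $\theta_{t+1}=\theta_t-c_tm_t/H_t$. The convergence criterion used in [3, 7] is

$$\Gamma_t=\frac{\sqrt{V_t}}{\alpha_t}-\frac{\sqrt{V_{t-1}}}{\alpha_{t-1}}=\frac{H_t}{c_t}-\frac{H_{t-1}}{c_{t-1}}\ge0 .$$

It holds for all gradient sequences exactly when $c_t$ is nonincreasing. We call the method **admissible of type $(p,\gamma)$**, where $p\ge0$, if $c_t$ is nonincreasing and

$$B(t)\asymp t^p,\qquad A(t)\asymp t^{-p-1},\qquad\alpha_t\asymp t^{-\gamma}.$$

Admissibility forces $\gamma\ge(p+1)/2$. ADAGRAD has type $(0,\frac12)$. GAME has $B(t)=t+1$, $A(t)=1/((t+1)(t+2))$ and $\alpha_t=\alpha/(t+1)$, so it has type $(1,1)$.

**Theorem 1** *Fix an admissible method with $\gamma=1$, for example GAME with any $\alpha>0$ and $\beta\in[0,1)$. For every $\theta_1\in\mathbb R^3$ there is a convex $f$ with $X^*\neq\emptyset$, whose gradient is bounded and 1-Lipschitz, such that*

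$$\|\theta_t\|\to\infty,\qquad\limsup_{t\to\infty}\operatorname{dist}(\theta_t,X^*)=\infty,\qquad\limsup_{t\to\infty}t^{(p+1)/2}\big(f(\theta_t)-f^*\big)=\infty .$$

The mechanism is as follows. While one coordinate descends a distance $Y$, its accumulator $H$ can grow exponentially in $Y$. That coordinate is then nearly frozen, and a further descent in it can push a second coordinate very far away. The two coordinates exchange roles forever. A third coordinate drifts monotonically, which makes these moves compatible with a single convex loss.

### 2.3. Sublinear Weighting

Any smaller exponent removes the problem. For $0\le p<1$, the update

$$\theta_{t+1}=\theta_t-\alpha\,m_t\Big/\Big(\sum_{i\le t}(i+1)^pg_i^2\Big)^{1/2}\tag{1}$$

is admissible with $\gamma=(p+1)/2<1$, so Theorem 2 below applies to it.

## 3. CONVEX CONVERGENCE ANALYSIS

We make two assumptions throughout this section. We do not assume bounded gradients, bounded iterates or a small learning rate.

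**Assumption 1 (L-smooth)** *The gradient of $f:\mathbb R^d\to\mathbb R$ is $L$-Lipschitz.*

**Assumption 2 (Convex and Solvable)** *The function $f$ is convex and $X^*\ne\emptyset$.*

**Theorem 2** *For an admissible method with $\gamma<1$, the sequence $H_t$ is bounded, $\theta_t$ converges to a minimizer, and $\sum_tc_t(f(\theta_t)-f^*)<\infty$.*

For (1), this gives the rate $O(1/T)$ for the averaged iterate.

**Theorem 3** *For an admissible method with $\gamma=1$,*

$$f(\theta_T)-f^*\le T^{-(p+1)/2+o(1)},\qquad\sum_{t\le T}\|\theta_{t+1}-\theta_t\|=o(\log T).$$

*If $\operatorname{dist}(\theta_t,X^*)\to0$, and in particular if the iterates are bounded, then $H_t$ is bounded, $\theta_t$ converges to a minimizer, and $f(\theta_T)-f^*=o(T^{-(p+1)/2})$.*

Thus GAME has last-iterate rate $T^{-1+o(1)}$ on every problem, and $o(1/T)$ when $X^*$ is bounded.

**Proposition 1** *(a) For an admissible method with $\gamma>1$, the path has finite length, but its limit need not be a minimizer. (b) For GAME with $\epsilon>0$, the path has finite length and converges to a minimizer. On the loss constructed for Theorem 1, this minimizer tends to infinity as $\epsilon\to0$.*

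**Corollary 1** *An admissible method converges to a minimizer on every problem if and only if $\gamma<1$. Its iterates are bounded on every problem if and only if $\gamma\ne1$. Hence weights $t^p$ have an admissible schedule that always converges to a minimizer if and only if $p<1$.*

## 4. CONCLUSIONS

Nonincreasing effective step sizes do not ensure convergence of the iterates, even with exact gradients of a smooth convex loss. Among power-law methods, the search can be unbounded exactly at the learning rate $1/t$, which is the largest one that linear weights allow. The divergence requires an unbounded solution set and $\epsilon=0$. Our rates are asymptotic, with constants that depend on the problem. We do not know whether divergence can occur in dimension two.

---

# Supplementary Materials

## 1. Basic Estimates

Take $f^*=0$ and write

$$f_t=f(\theta_t),\quad\Delta_t=\theta_{t+1}-\theta_t,\quad D_t=c_t/H_t,\quad K_t=\|m_t\|_{D_t}^2,\quad P_t=\sum_iH_{t,i}.$$

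Put $b=\gamma-(p+1)/2\ge0$ and $q=p+b$. Then $c_t\asymp t^{-b}$ and $B(t)/c_t\asymp t^q$.

A coordinate whose gradient is always zero never moves, and we reset its $H_{t,i}$ to 1. Thus $H_t>0$ for large $t$. In Sections 1–3, constants may depend on the run, and sums start at a fixed large index where needed.

Since $\prod_t\nu_t>0$, we have

$$m_t=\sum_{s\le t}\mu_{t,s}g_s,\qquad0\le\mu_{t,s}\lesssim\beta^{t-s},\qquad\mu_{t,t}\ge1-\beta .\tag{2}$$

By Cauchy–Schwarz, $t^pm_t^2\lesssim\sum_{s\le t}\beta^{t-s}(t-s+1)^p(H_s^2-H_{s-1}^2)$. Divide by $H_t^2$ or by $H_t$, use $H_t\ge H_s$, and sum over $t$. This gives

$$\sum_{t\le T}t^{2\gamma-1}\Delta_{t,i}^2\lesssim\log(2+H_{T,i}),\qquad\sum_{t\le T}t^qK_t\lesssim P_T .\tag{3}$$

**Lemma 1** *There are $\kappa>0$ and $e_t\ge0$ with $\sum t^qe_t<\infty$ such that $E_t=f_t+\kappa K_{t-1}+\sum_{s\ge t}e_s$ satisfies, for large $t$,*

$$E_t-E_{t+1}\ge\tfrac14(K_t+K_{t-1}),\qquad P_t-P_{t-1}\lesssim t^q(E_t-E_{t+1}).\tag{4}$$

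*In particular, $f_t$ is bounded, $\sum K_t<\infty$ and $P_T\lesssim T^q$.*

**Proof** As in [8], we treat separately the coordinates whose steps stay large. Let $I$ be the set of $i$ with $D_{t,i}\not\to0$, and put $e_t=\frac L2\sum_{i\in I}\Delta_{t,i}^2$. If $i\in I$, then $H_{t,i}$ is bounded, $b=0$ and $2\gamma-1=q$. So (3) gives $\sum t^qe_t<\infty$. For large $t$ we have $\frac L2\|\Delta_t\|^2\le\frac14K_t+e_t$.

From $(1-\beta)g_t=\nu_tm_t-\beta m_{t-1}$ and $D_t\le D_{t-1}$,

$$\langle g_t,D_tm_t\rangle\ge\frac{\nu_t-\beta}{1-\beta}K_t+\frac{\beta}{2(1-\beta)}(K_t-K_{t-1}).$$

The first coefficient is eventually at least $\frac34$. Insert these bounds in $f_{t+1}\le f_t-\langle g_t,D_tm_t\rangle+\frac L2\|\Delta_t\|^2$. This proves the first inequality, with $\kappa=\frac14+\frac{\beta}{2(1-\beta)}$. The second follows from

$$P_t-P_{t-1}\le\frac{B(t)}{c_t}\|g_t\|^2_{D_t}\lesssim t^q(K_t+K_{t-1}).\qquad\blacksquare$$

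The next lemma uses variable-metric Fejér monotonicity [8, 13] and a momentum identity of the kind used in [14]. Put $\Pi_t=\prod_iH_{t,i}$ and $\Psi_t(z)=\|\theta_t-z\|^2_{H_t}/\Pi_t$.

**Lemma 2** *There is a summable sequence $\zeta_t\ge0$ such that, for all $z\in X^*$,*

$$\Psi_{t+1}(z)\le\Psi_t(z)-\big(2(1-\beta)c_tf_t-\zeta_t\big)/\Pi_t .\tag{5}$$

*If $\gamma\le1$ and $H_t$ is bounded, then $\sum c_tf_t<\infty$ and $\theta_t$ converges to a minimizer.*

**Proof** We have

$$\nu_t\langle m_t,\theta_t-z\rangle=\beta\big(\langle m_{t-1},\theta_{t-1}-z\rangle-K_{t-1}\big)+(1-\beta)\langle g_t,\theta_t-z\rangle .$$

Convexity gives $\langle g_s,\theta_s-z\rangle\ge f_s\ge0$. Unrolling from $m_0=0$ therefore yields

$$\langle m_t,\theta_t-z\rangle\ge(1-\beta)f_t-C\sum_{s<t}\beta^{t-s}K_s,$$

with $C$ independent of $z$. Also,

$$\|\theta_{t+1}-z\|_{H_t}^2=\|\theta_t-z\|_{H_t}^2-2c_t\langle m_t,\theta_t-z\rangle+c_tK_t .$$

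Each coordinate of $H_t/\Pi_t$ is nonincreasing and $\sum K_t<\infty$, so (5) follows.

By (5), every $\Psi_t(z)$ converges. If $H_t$ is bounded, then $\theta_t$ is bounded and $\sum c_tf_t<\infty$. Since $\sum c_t=\infty$, some cluster point $z$ is a minimizer. For this $z$, the limit of $\Psi_t(z)$ is zero. $\blacksquare$

We now pass to the blocks $J_j=(2^{j-1},2^j]$. Define

$$\ell_j=\sum_{t\in J_j}\|\Delta_t\|,\qquad\lambda_j=\log\frac{P_{2^j}}{P_{2^{j-1}}},\qquad G_n=\log(2+P_{2^n}).$$

Then $\sum_{j\le n}\lambda_j=G_n+O(1)$. By (3) and Cauchy–Schwarz,

$$\sum_{j\le n}\big(2^{-j(1-\gamma)}\ell_j\big)^2\lesssim G_n .\tag{6}$$

Given times $\tau_j\in J_j$, put $x_j=\theta_{\tau_j}$. Let $\rho_j$ be the distance from $x_j$ to the convex set $\{f\le E_{2^{j+1}+1}\}$. This set contains $X^*$ and all $x_i$ with $i\ge j+2$. Monotonicity of $E_t$ and convexity of $f$ give

$$E_{2^j+1}-E_{2^{j+1}+1}\le\|g_{\tau_j}\|\rho_j+\kappa K_{\tau_j-1}+\sum_{s\ge\tau_j}e_s .\tag{7}$$

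**Lemma 3** *If $q>0$, the times $\tau_j$ can be chosen so that*

$$\|g_{\tau_j}\|\lesssim2^{-j(p+1)/2}P_{2^j}\min\{1,\sqrt{\lambda_j}\},\qquad K_{\tau_j-1}\lesssim2^{-j(q+1)}P_{2^j},\tag{8}$$

$$\lambda_{j+1}\lesssim2^{-j(1-\gamma)}\rho_j\min\{1,\sqrt{\lambda_j}\}+\xi_j,\qquad\text{where }\sum_j\xi_j<\infty .\tag{9}$$

**Proof** We have

$$\sum_{t\in J_j}B(t)\|g_t\|^2\le2P_{2^j}(P_{2^j}-P_{2^{j-1}})\le2P_{2^j}^2\min\{1,\lambda_j\}.$$

Choose $\tau_j$ at which both $\|g_t\|^2$ and $K_{t-1}$ are at most three times their block averages. Together with (3), this gives (8). By (4),

$$\lambda_{j+1}\le\frac{P_{2^{j+1}}-P_{2^j}}{P_{2^j}}\lesssim\frac{2^{jq}}{P_{2^j}}\big(E_{2^j+1}-E_{2^{j+1}+1}\big).$$

Now use (7), (8) and $q-(p+1)/2=\gamma-1$. This gives (9) with $\xi_j=2^{-j}+2^{jq}\sum_{s>2^{j-1}}e_s$, which is summable because $q>0$. $\blacksquare$

## 2. Two Geometric Estimates

First, $\operatorname{dist}(y,X^*)=o(\|y\|)$ as $y\to\infty$ within a sublevel set of $f$. Indeed, suppose $f(y_n)\le M$, $\|y_n\|\to\infty$ and $y_n/\|y_n\|\to v$. For $z\in X^*$, $s>0$ and large $n$, convexity gives

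$$f\big(z+s(y_n-z)/\|y_n\|\big)\le sM/\|y_n\|.$$

Hence $z+sv\in X^*$, and $z+\|y_n\|v$ is a minimizer within $o(\|y_n\|)$ of $y_n$. Since $f_t$ is bounded, for every $\eta>0$ there is $C_\eta$ with

$$\rho_j\le\operatorname{dist}(x_j,X^*)\le\eta\sum_{i\le j}\ell_i+C_\eta .\tag{10}$$

The second estimate is an auxiliary length bound in the tradition of [15, 16].

**Lemma 4** *Let $Z\subset\mathbb R^d$ be nonempty and convex, and let $y_1,\dots,y_n$ be a polygonal path of length $\Lambda$. Put $\mathcal C_k=\operatorname{conv}(Z\cup\{y_k,\dots,y_n\})$, $\mathcal C_{n+1}=Z$ and $R=\max_k\operatorname{dist}(y_k,Z)$. For every $\eta\in(0,1]$,*

$$\sum_{k\le n}\operatorname{dist}(y_k,\mathcal C_{k+1})\le\eta\Lambda+C(d,\eta)R .$$

**Proof** The last term is at most $R$, and each other term is at most $\|y_{k+1}-y_k\|$. It suffices to prove $R\ge c(d,\eta)\Lambda$ when those other terms sum to more than $\eta\Lambda$.

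For an index interval $I=[i,j]$, let $|I|$ be the path length from $y_i$ to $y_j$. Call $e$ an *$\eta$-cut* of $I$ if $\|e\|\le1$ and $\langle e,y_i-y\rangle\ge\eta|I|$ for all $y\in\mathcal C_j$. Let $\mathcal P(r,\eta)$ be the following statement: there are non-overlapping intervals of positive lengths, totalling at least $\eta\Lambda$, each of which has an $r$-dimensional disc of $\eta$-cuts of radius $\eta$. A 0-dimensional disc is a point.

By separation, single steps witness $\mathcal P(0,\eta/2)$. We show that $\mathcal P(r,\eta)$ implies either $R\ge\eta'\Lambda$, or $r<d$ and $\mathcal P(r+1,\eta')$. Here $\eta'>0$ depends only on $d$ and $\eta$. Iterating this proves the lemma.

*Grouping.* Put $\sigma=\frac\eta4(\eta/2)^{d+1}$. The first interval leads a group. The following intervals join it as long as their discs lie within $\sigma$ of the affine hull $\mathcal A$ of the leader's disc. The first interval that fails leads the next group, and so on.

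A group's *window* $W$ runs from the start of its leader to the start of the next leader, or to $n$. Call $W$ *dense* if the group's intervals have total length at least $\eta|W|/2$. Dense windows have total length at least $\eta\Lambda/2$.

*Merging.* Fix a dense $W$. The projection onto $\mathcal A$ of each disc in its group contains an $r$-disc of radius $\eta/2$. All these projections lie in one $r$-disc of radius 1. By averaging over that disc, some point is within $\sigma$ of $\eta$-cuts $e_1,\dots,e_m$ of intervals $[i_1,j_1],\dots,[i_m,j_m]$, listed in order, whose total length is at least $4\sigma|W|/\eta$. Since $\|e_l-e_m\|\le2\sigma$, every $y\in\mathcal C_{j_m}$ satisfies

$$\langle e_m,y_{i_1}-y\rangle=\sum_{l<m}\langle e_m,y_{i_l}-y_{i_{l+1}}\rangle+\langle e_m,y_{i_m}-y\rangle\ge2\sigma|W| .\tag{11}$$

In particular $R\ge2\sigma|W|$. So we are done if the last window is dense and has length at least $\eta\Lambda/8$. This is always so when $r=d$, since there is then only one group.

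*Gaining a dimension.* Otherwise, discard the last window. Also discard each $W$ with $|W|<\eta|J|/8$, where $J$ is the next leader. The remaining dense windows have total length at least $\eta\Lambda/4$.

For one of them, let $\mathcal D$ be the convex hull of the discs of its leader and of $J$. For $u\in\mathcal D$ and $y\in\mathcal C_{j_m}$,

$$\langle u,y_{i_1}-y\rangle\ge-(|W|+|J|)\ge-9|W|/\eta .$$

Put $s=\sigma\eta/11$. By (11), every point of $(1-s)e_m+s\mathcal D$ is a $\sigma$-cut of $[i_1,j_m]$. The set $\mathcal D$ lies in the unit ball and contains a cone of height at least $\sigma$ over an $r$-disc of radius $\eta$. So it contains an $(r+1)$-disc whose radius depends only on $d$ and $\eta$. Finally, $|[i_1,j_m]|\ge4\sigma|W|$. This proves $\mathcal P(r+1,\eta')$. $\blacksquare$

Apply Lemma 4 with $Z=X^*$ to the even and odd subsequences of $(x_j)$, and bound $R$ by (10). For every $\eta>0$ we obtain

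$$\sum_{j\le n}\rho_j\le\eta\sum_{j\le n}\ell_j+C_\eta .\tag{12}$$

## 3. Proofs of Theorems 2 and 3 and Proposition 1

**Proof of Theorem 2** By Lemma 2 it suffices to bound $P_t$. If $q=0$, Lemma 1 does so. Let $q>0$.

Since $\gamma<1$, the kernel $2^{-k(1-\gamma)}$, $k\ge0$, is summable. Young's convolution inequality and (6) give the Hardy inequality

$$\sum_{j\le n}\Big(2^{-j(1-\gamma)}\sum_{i\le j}\ell_i\Big)^2\lesssim G_n .$$

This is the step that fails at $\gamma=1$. By (10),

$$\sum_{j\le n}\big(2^{-j(1-\gamma)}\rho_j\big)^2\lesssim\eta^2G_n+C_\eta^2.$$

Sum (9) and apply Cauchy–Schwarz to get

$$G_n\lesssim1+\sqrt{G_n}\,\sqrt{\eta^2G_n+C_\eta^2}.$$

The implied constant does not depend on $\eta$. Taking $\eta$ small shows that $G_n$ is bounded. $\blacksquare$

**Proof of Theorem 3** Now $q=(p+1)/2$ and $c_t\asymp t^{q-1}$. By (6), $\sum_{j\le n}\ell_j\lesssim\sqrt{nG_n}$. By (9) and (12),

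$$G_n\lesssim1+\sum_{j\le n}\rho_j\lesssim1+\eta\sqrt{nG_n}+C_\eta$$

for every $\eta>0$. Hence $G_n=o(n)$ and $\sum_{j\le n}\ell_j=o(n)$, which is the length bound. By convexity and (8),

$$E_{\tau_j}\le\|g_{\tau_j}\|\operatorname{dist}(x_j,X^*)+\kappa K_{\tau_j-1}+\sum_{s\ge\tau_j}e_s\le2^{-jq+o(j)} .$$

Since $f_t\le E_t$ and $E_t$ is nonincreasing, $f_T\le T^{-q+o(1)}$. In particular, bounded iterates approach $X^*$.

Suppose that $\operatorname{dist}(\theta_t,X^*)\to0$. We use a self-bounding argument, as in [9]. Put $Q_T=1+\sum_{t\le T}c_tf_t$. Lemma 1 gives $\sum t^{q-1}(E_t-f_t)<\infty$. Summation by parts in (4) then gives

$$P_T\lesssim1+\sum_{t\le T}t^{q-1}E_t\lesssim Q_T .$$

Assume that $H_t$ is unbounded. Starting from a large $t_1$, let $t_{k+1}$ be the first time with $\Pi_t>2\Pi_{t_k}$. Sum (5) over $[t_k,t_{k+1})$, taking for $z$ the minimizer nearest to $\theta_{t_k}$. We get

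$$Q_{t_{k+1}-1}-Q_{t_k-1}\lesssim P_{t_k}\operatorname{dist}(\theta_{t_k},X^*)^2+\sum_{t\ge t_k}\zeta_t=o(Q_{t_{k+1}-1}).$$

So $\log Q_{t_k-1}=o(k)$, and hence $\log P_{t_k}=o(k)$. This contradicts $P_{t_k}^d\ge\Pi_{t_k}\gtrsim2^k$.

Thus $H_t$ is bounded and Lemma 2 applies. It also gives $\sum t^{q-1}E_t<\infty$, so $E_T=o(T^{-q})$ by monotonicity. $\blacksquare$

**Proof of Proposition 1** (a) Lemma 1 gives $G_n\lesssim n$. By (6), $\ell_j\lesssim2^{-j(\gamma-1)}\sqrt j$, which is summable. For the example, take the Huber loss with derivative 1 on $[1,\infty)$. On that half-line the steps are $O(t^{-\gamma})$, uniformly in $\theta_1$. A distant start therefore never leaves it.

(b) Redefine $D_t=\alpha_t/(\sqrt{V_t}+\epsilon)$, which decreases to zero. The first inequality of (4) holds with $e_t=0$, by the same proof. Hence (7), (10) and (12) hold as well. Since $\|g_t\|^2\le2Lf_t$ is bounded, $D_t\asymp1/t$.

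Put $\sigma_j^2=\sum_{t\in J_j}(K_t+K_{t-1})$, and let $\tau_j$ minimize the summand. Then $\ell_j\lesssim\sigma_j$, $\|g_{\tau_j}\|\lesssim\sigma_j$ and $K_{\tau_j-1}\lesssim2^{-j}\sigma_j^2$. By (4) and (7),

$$\sigma_{j+1}^2\lesssim\sigma_j\rho_j+2^{-j}\sigma_j^2 .$$

So $\sigma_{j+1}\le\frac12\sigma_j+C\rho_j$ for large $j$, and $\sum_{j\le n}\ell_j\lesssim1+\sum_{j\le n}\rho_j$. By (12) the length is finite. The limit is a minimizer because $g_{\tau_j}\to0$.

For the loss constructed below, the third coordinate is nondecreasing along every run, and it is unbounded when $\epsilon=0$. Each finite segment of the run is continuous at $\epsilon=0$. This proves the last claim. $\blacksquare$

## 4. Proof of Theorem 1

Here $q=(p+1)/2$, $c_t\asymp t^{q-1}$ and $B(t)\asymp t^qc_t$. Write $\theta=(x,y,u)$.

A *ridge* is a function

$$\phi(\theta)=\int_0^{r(\theta)}\psi(s)\,ds,\qquad\psi(s)=w\min\{s_+,2\}^n .$$

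Its *residual* $r$ is affine with gradient $a\ne0$. We require $n\ge2$ and $0<wn2^n\le1$, so that $\psi$ is 1-Lipschitz. A ridge is convex and nonnegative, vanishes exactly on $\{r\le0\}$, and has gradient $\psi(r)a$.

A sum of ridges $F=\phi_0+\dots+\phi_k$ is *settled at $(z,H)$* if its run from $\theta_1$ has these properties:

- The first gradient has no zero coordinate.
- We have $\theta_t\to z$ and $H_t\to H\in(0,\infty)^3$.
- We have $r_k(z)\le0$, and $r_j(z)<0$ for all $j<k$.

We call the ridges with $j<k$ *old*. By the first property, each finite segment of the run depends continuously on $\nabla F$.

### 4.1. Two Moves

**Lemma 5** *Let $F$ be settled at $(z,H)$. Let $a$ satisfy $a\,a_k\ge0$ element-wise and $\langle a,a_k\rangle>0$. Let $\phi$ be a ridge with residual $r(\theta)=1+\langle a,\theta-z\rangle$, and fix $\eta>0$. In each case below, assume that the old residuals are negative on the set $\Sigma$. Then, for a suitable $n$ and all small $w$, the function $F+\phi$ is settled within $\eta$ of a pair $(z^+,H^+)$ of the stated form.*

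*(i) (Coast) Here $z^+=z-\dfrac{a/H}{\langle a,a/H\rangle}$, $H^+=H$ and $\Sigma=[z,z^+]$.*

*(ii) (Charge) Suppose $a=(1,0,-\delta)/Y$, with $Y\ge Y_*$, $0<\delta\le1$ and $H_u\ge\delta H_x$. Here*

$$\Sigma=\{z+(-s,0,s'):s,s'\ge0,\ s+\delta s'\le Y\},$$

$$z^+=z+(-s,0,s')\quad\text{with}\quad s+\delta s'=Y,\quad0\le s'\le s,$$

$$H^+=\Big(\sqrt{H_x^2+N^2},\ H_y,\ \sqrt{H_u^2+\delta^2N^2}\Big)\quad\text{with}\quad e^{cY}\le N/H_x\le e^{CY}.$$

*Moreover, $t^q\phi(\theta_t)\ge H_xe^{cY}$ for some $t$. The constants $c,C>0$ and $Y_*\ge1$ depend only on the method.*

**Proof** Fix $n$ and $M\ge2\max H$; both are specified below. Along the run on $F$, the old residuals are negative from some time $T_0$ on. Consider the run on $F+\phi$. Let $\tau$ be its first time $t\ge T_0$ at which an old residual is nonnegative or $\max H_t>M$. By continuity, $\tau\to\infty$ as $w\to0$.

Write $\omega_t=\psi_k(r_k(\theta_t))$ and $w_t=\psi(r(\theta_t))$. A bar denotes the momentum sum (2), so that $\bar w_t=\sum_s\mu_{t,s}w_s$. For $T_0\le t<\tau$,

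$$m_t=\bar\omega_ta_k+\bar w_ta+O(\beta^t).$$

*Step 1: decay of the residuals.* Since $a\,a_k\ge0$, neither of these two ridges increases the residual of the other. So each of them, with its own residual $r_t$ at time $t$ and its own $\psi$, satisfies

$$r_{t+1}\le r_t-\kappa c_t\psi(r_t)+C_0\beta^t .$$

Here $\kappa,C_0>0$ do not depend on the new parameters $w$ and $n$. We may assume $2\kappa c_1\le1-\beta$. Since $\psi$ is 1-Lipschitz, $\hat r_t=r_t+2C_0\beta^t/(1-\beta)$ obeys

$$\hat r_{t+1}\le\hat r_t-\kappa c_t\psi(\hat r_t).\tag{13}$$

Choose $T_1\ge T_0$ such that $\hat r_{T_1}\le2$ for both ridges and all small $w$. After $T_1$, and as long as $\hat r_{t+1}>0$, convexity of $r^{1-n}$ gives

$$\hat r_{t+1}^{1-n}\ge\hat r_t^{1-n}+(n-1)\kappa c_tw .$$

Thus $w(\hat r_t)_+^{n-1}\lesssim t^{-q}/n$ for $2T_1\le t\le\tau$, and likewise for $\phi_k$ with its own parameters. In particular,

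$$\omega_t\lesssim t^{-q-q/(n_k-1)},\qquad w_t\lesssim t^{-q}/n,\tag{14}$$

with constants independent of $w$ and $n$.

*Step 2: only the new ridge matters.* Below, $o(1)$ is uniform in $t$ and refers to letting first $w\to0$ and then $T\to\infty$. By (14), the series $\sum c_t\bar\omega_t$ and $\sum B(t)\omega_t^2$ have uniformly small tails up to time $\tau$. Put $N_t^2=\sum_{T\le s\le t}B(s)w_s^2$. For $T\le t\le\tau$,

$$\theta_t=z-a\sum_{T\le s<t}\frac{c_s\bar w_s}{H_s}+o(1),\qquad H_t=(H^2+a^2N_t^2)^{1/2}+o(1).\tag{15}$$

The second formula uses Minkowski's inequality. At $t=\tau$ it is valid provided that the old residuals are negative at $\theta_\tau$.

During a stretch with $r\le0$ we have $w_s=0$, so the momentum of the new ridge moves the iterate by only $O(w)$. Hence $r(\theta_t)\ge-o(1)$. By (15),

$$S_t:=\sum_{T\le s<t}c_s\bar w_s\le2M/\|a\|^2 .\tag{16}$$

We will show in each case that $\theta_t$ stays close to $\Sigma$ and that (15) keeps $\max H_t<M$. This forces $\tau=\infty$. The iterates and accumulators then converge, by (14) and (16).

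Step 1 shows that the limit $z'$ has $r(z')\le0$, and so $r(z')=o(1)$. By (15), $S_\infty\ge\min H/(2\|a\|^2)$. Therefore

$$r_k(z')\le r_k(z)-S_\infty\langle a,a_k\rangle/M+o(1)<0 .$$

Thus $F+\phi$ will be settled.

*Step 3: coast.* Take $M=2\max H$. By (14) and (16),

$$N_t^2\lesssim\frac1n\sum_{T\le s\le t}c_sw_s\lesssim\frac1n .$$

So (15) gives $H_t=H+O(1/n)+o(1)$ and $\theta_t=z-S_t\,a/H+O(1/n)+o(1)$. Since $r(\theta_t)\ge-o(1)$, taking $n$ large proves (i).

*Step 4: charge.* Take $n=2$. The implied constants in this step depend only on the method. By Step 2, $\theta_t$ is within $o(1)$ of $\Sigma$. Put

$$h_t=\Big(H_x^2+\frac{N_t^2}{Y^2}\Big)^{1/2},\qquad X_t=\sum_{T\le s<t}\frac{c_s\bar w_s}{Yh_s}.$$

The coordinate $x$ has dropped by $X_t+o(1)$, so $X_t\le2Y$. Since $H_u\ge\delta H_x$, the coordinate $u$ has risen by at most $X_t+o(1)$.

By (13), $\psi(\hat r_s)$ is nonincreasing, and it exceeds $w_s$ by $O(w\beta^s)$, where this constant may depend on $F$ and $a$. Comparing $w_t$ with the earlier terms of $N_t^2$ gives $t^qw_t\lesssim N_t+o(1)\lesssim Yh_t$. Consequently,

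$$\frac{h_t^2-h_{t-1}^2}{h_t^2}=\frac{B(t)w_t^2}{Y^2h_t^2}\lesssim\frac{c_tw_t}{Yh_t}.$$

The right side tends to zero uniformly as $w\to0$. Summing gives $\log(h_t/H_x)\lesssim X_t+o(1)$, so $h_t\le H_xe^{CY}$. The constant $C$ does not depend on $M$. Taking $M=3e^{CY}\max H$ therefore gives $\tau=\infty$. Set $N=N_\infty/Y$.

For the lower bound, let $t_*$ be the first $t\ge T$ with $r(\theta_t)\le\frac12$. Then $X_{t_*}\ge Y/5$. For $T\le t<t_*$ we have $w_t\asymp w$, and so $h_t\asymp H_x+wt^q/Y$. Hence

$$Y\lesssim\sum_{t<t_*}\frac{t^{q-1}w/Y}{H_x+wt^q/Y}\lesssim\log\Big(1+\frac{wt_*^q}{YH_x}\Big).$$

Both $N$ and $(t_*-1)^q\phi(\theta_{t_*-1})$ are $\gtrsim wt_*^q/Y$. So both are at least $H_xe^{cY}$ when $Y\ge Y_*$. $\blacksquare$

### 4.2. The Construction

Fix a large $R$, depending only on the method, and put

$$Y_k=R^k,\qquad U_k=R^{4^k},\qquad\delta_k=U_k^{-3}.$$

For $k\ge1$ we have $\delta_kU_{k+1}=U_k\ge4Y_{k+2}$. The symbol $\approx$ means equality up to an error less than 1. Each use of Lemma 5 takes $\eta$ as small as needed.

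Begin with a ridge $\phi_0$ that has $a_0=(1,1,-1)$ and $r_0(\theta_1)=1$. By Theorem 3, $\phi_0(\theta_t)\to0$. The distance to its half-space of minimizers then tends to zero, so $\phi_0$ is settled, again by Theorem 3. Its three accumulators are equal. Translate the coordinates so that the limit point is $(4Y_1,Y_0,1)$.

In round $k\ge1$, let $x$ denote the first coordinate if $k$ is odd and the second if $k$ is even. Let $y$ denote the other one. At the start of the round we maintain

$$x\approx4Y_k,\quad y\approx Y_{k-1},\quad0<u\le2U_{k-1},\quad H_u\ge\delta_kH_x,\quad\log\frac{\max H}{\min H}\le2C\sum_{j<k}Y_j .\tag{17}$$

The round adds three ridges.

**Charge.** Apply Lemma 5(ii) with $a=(1,0,-\delta_k)/Y_k$. Afterwards $x\approx3Y_k$, and $u$ has risen by at most $Y_k+\eta$. For large $R$ and all $k\ge1$,

$$cY_k\ge2C\sum_{j<k}Y_j+6\cdot4^k\log R .$$

So $N$ is at least $\delta_k^{-2}$ times the previous $\max H$. The new accumulators therefore satisfy

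$$H_y<\tfrac12\delta_kH_x<H_u<2\delta_kH_x .\tag{18}$$

The next two moves are coasts, so they preserve (18).

**Lift.** Put $v=(-Y_k,\ 4Y_{k+1}-y,\ U_k)$. Apply Lemma 5(i) with $a=-Hv/\|v\|_H^2$, which gives $z^+=z+v$. By (18), $a$ is a positive multiple of $(1,-\chi_k,-\delta_k')$, where

$$0<\chi_k\le2R\delta_k,\qquad\delta_k\le\delta_k'\le\delta_kU_k .$$

**Release.** Apply Lemma 5(i) with $a=(1,0,-\delta_k)/Y_k$. Afterwards $x\approx Y_k$. By (18), $u$ rises by at most $2Y_k+\eta$.

The round ends with $(x,y)\approx(Y_k,4Y_{k+1})$ and $U_k\le u\le2U_k$. The errors do not accumulate, because each lift resets $y$. The ratio $\max H/\min H$ has grown by a factor of at most $e^{2CY_k}$. With (18), this gives (17) for round $k+1$, after exchanging the names $x$ and $y$.

The zero sets of the three ridges are

$$\{x-\delta_ku\le b_1\},\qquad\{x-\chi_ky-\delta'_ku\le b_2\},\qquad\{x-\delta_ku\le b_3\},\tag{19}$$

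where $b_1\approx3Y_k$, $b_2\approx2Y_k$ and $b_3\approx Y_k$. Here we used that $\chi_ky+\delta_k'u=O(1/U_k)$ at the settled points of the round. All these half-spaces contain the origin, and so does $\{r_0\le0\}$.

We now check the remaining hypotheses of Lemma 5. Consecutive normals have the sign patterns $(+,0,-)$, $(+,-,-)$, $(+,0,-)$ and then $(0,+,-)$ for the next charge. The first of them is also compatible with $a_0$. So the sign condition always holds.

The old residuals are negative at the starting point of each $\Sigma$, because the current sum is settled. They stay negative on $\Sigma$ for the following reasons.

- The residual $r_0$ does not increase along any move, since $U_k\ge4Y_{k+1}$.
- The residual of a charge or release ridge of round $j$ could increase only in a lift of a round $k>j$. There its coordinate rises by at most $4Y_{k+1}$, while $\delta_ju$ rises by $\delta_jU_k\ge U_{k-1}\ge4Y_{k+1}$. So it does not increase.
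- The lift ridge of round $j$ becomes old only after the release of that round. Every later $\Sigma$ lies in the positive orthant and in the zero set of that release ridge. There, in the notation of round $j$, we have $x-\chi_jy-\delta_j'u\le x-\delta_ju\le b_3<b_2$.

### 4.3. Passing to the Limit

Number the ridges $\phi_0,\phi_1,\dots$, and choose their coefficients $w$ so small that $\nabla\phi_m$ is bounded by $2^{-m-1}$ and is $2^{-m-1}$-Lipschitz. Each ridge vanishes at the origin. Hence $f=\sum_m\phi_m$ is convex, has a bounded 1-Lipschitz gradient, and satisfies $f\ge0=f(0)$.

In round $k$ we record two strict inequalities at finite times. Before the charge is added, choose $t_k\ge k$ at which the iterate is at distance less than 1 from the settled point. After it is added, choose $t'_k$ at which $t^qF(\theta_t)>\frac12H_xe^{cY_k}$, where $F$ is the current sum and $H_x$ is the accumulator before the charge. This $H_x$ is bounded below uniformly in $k$.

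At each stage only finitely many inequalities have been recorded. By continuity, we can take the later coefficients so small that all of them hold for the run on $f$, and that its first gradient has no zero coordinate. The times $t_k'$ then give $\limsup t^qf(\theta_t)=\infty$.

The set $X^*$ lies in the zero set of every charge ridge. Hence

$$\operatorname{dist}(\theta_{t_k},X^*)\ge Y_k/\sqrt2-1\to\infty.$$

Finally, every normal has a negative third coordinate, so $u$ is nondecreasing along the run. At time $t_k$, for $k\ge2$, it is at least $U_{k-1}-1$. Therefore $\|\theta_t\|\to\infty$. $\blacksquare$
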